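# On the Hardness of Explaining Variance with K Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the variance of a data set an efficient algorithm can explain with $K$ subspaces of dimension $r$. Our first result concerns noiseless data. Unless NP has subexponential-time algorithms, given points that lie exactly on $K$ subspaces, no polynomial-time algorithm finds $K$ subspaces explaining even an $\varepsilon$ fraction of the variance, for any fixed $\varepsilon>0$. This remains true if the algorithm may return $K^{1/\varepsilon}$ subspaces of dimension $r/\varepsilon$. Our second result determines, under the Exponential Time Hypothesis, the exact approximation threshold of the explained variance for every fixed $K\ge2$ and $r\ge1$. The threshold is the expected maximum of $K$ independent $\chi^2_r$ variables divided by $Kr$. It is attained by PCA followed by a random rotation.

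## 1 Problem Formulation

Let $\mathcal X\subseteq\mathbb R^D$ be a finite multiset, and let $\mathbb E_x$ denote the average over $\mathcal X$.

**Definition 1.** The variance *explained* by subspaces with orthogonal projectors $P_1,\dots,P_K$ is
$$\operatorname{val}(P_1,\dots,P_K)=\mathbb E_x\max_k\|P_kx\|^2 .$$
The *K-Subspaces* (KSS) problem asks for $K$ subspaces of dimension $r$ that maximize this quantity. Equivalently, they minimize the cost
$$\mathbb E_x\min_k\|x-P_kx\|^2=\mathbb E_x\|x\|^2-\operatorname{val}(P_1,\dots,P_K).$$

Tao and Balzano [20] proved that deciding whether the cost is zero is NP-hard for $K=2$, and that the cost is APX-hard for every fixed $r$. See [17, 4] for related hardness of covering by lines and hyperplanes. These results leave open whether noiseless data can always be fitted to within $1\%$ of their variance. They also leave open whether one can explain more variance than by simple uses of principal component analysis (PCA).

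We answer both questions. Section 2 shows that cost zero is hard to distinguish from cost $(1-\varepsilon)\mathbb E_x\|x\|^2$, although the cost never exceeds $\mathbb E_x\|x\|^2$. This cannot be obtained by feeding a stronger graph partitioning gap, such as that of [7], into the reduction of [20]. The data there have at most two nonzero coordinates, so half of the variance is easy to explain. Section 3 finds the optimal approximation ratio for every fixed $K$ and $r$. For two lines it is $\frac12+\frac1\pi$.

Our reductions take subexponential time, so we do not prove NP-hardness. Section 2 assumes $\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$. Section 3 assumes the stronger Exponential Time Hypothesis (ETH), under which 3SAT has no $2^{o(n)}$-time algorithm, whether $n$ counts variables or clauses [13].

## 2 Inapproximability for Noiseless Data

**Theorem 2.** *For every integer $c\ge2$ and every $\gamma>0$, there are an integer $K$ and a deterministic $2^{O(n^\gamma)}$-time reduction that maps a 3SAT formula on $n$ variables to a data set $\mathcal X\subseteq\{0,\pm1\}^D$ and an integer $r$ such that:*

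1. *If the formula is satisfiable, $\mathcal X$ is contained in a union of $K$ subspaces of dimension $r$.*
2. *Otherwise, any $K^c$ subspaces of dimension at most $cr$ explain at most $\frac1c\,\mathbb E_x\|x\|^2$.*

Running a KSS algorithm on these instances and evaluating its output gives the following corollary.

**Corollary 3.** *Fix $c\ge2$. Given data lying exactly on $K$ subspaces of dimension $r$, consider the task of finding $K^c$ subspaces of dimension at most $cr$ that explain more than a $1/c$ fraction of the variance. If this takes polynomial time for each fixed $K$, then $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$. Under ETH, there is a fixed $K$ for which it has no polynomial-time algorithm.*

Here $K$ must grow with $c$, since the top $r$ principal components explain a $1/K$ fraction.

### 2.1 From Hypergraphs to Subspaces

We derive Theorem 2 from the following statement. The *density* of $S\subseteq Y$ is $|S|/|Y|$.

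**Theorem 4.** *For every integer $j\ge1$ and every $\gamma>0$, there are an integer $M$ and a deterministic $2^{O(n^\gamma)}$-time reduction that maps a 3SAT formula to a set $Y$ and a multiset $E\subseteq Y^M$ such that:*

1. *If the formula is satisfiable, there are at most $2^{2M+1}$ subsets of $Y$, each of density at most $2^{1-j}$, such that every tuple of $E$ has all its entries in one of them.*
2. *Otherwise, for all $F_1,\dots,F_M:Y\to[0,1]$,*
$$\mathop{\mathbb E}_{(y_1,\dots,y_M)\in E}\ \prod_{a=1}^M F_a(y_a)\le\prod_{a=1}^M\mathop{\mathbb E}_{y\in Y}F_a(y)+2^{-jM}.\tag{1}$$

Inequality (1) is the type of soundness in Khot's quasi-random PCP [14]; see [10] for a recent version. In Khot's satisfiable case, some half of $Y$ contains about twice as many tuples as a random half. We need a much larger gap, and we need to cover every tuple.

As in [20], the intended subspaces will be coordinate subspaces. Choosing among those is the catalog segmentation problem of [15]. Random signs ensure that other subspaces do little better.

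*Proof of Theorem 2.* Choose $j$ so large that $w=2^{j-1}/c$ satisfies $w^{1/(3c)}\ge12c\cdot8^c$, and apply Theorem 4. Put $K=2^{2M+1}$, and let $m\ge18c^2K^c$ be a constant multiple of $2^j$. The coordinates are indexed by $Y\times[M]\times[m]$, and $r=2^{1-j}D$. For each $e=(y_1,\dots,y_M)\in E$, include in $\mathcal X$ all sign vectors with support
$$I_e=\{(y_a,a,i):a\in[M],\ i\in[m]\}.$$
Each has squared norm $Mm$. Statement 1 follows by taking, for each covering set $S$, the coordinates $S\times[M]\times[m]$.

For statement 2, let $P$ be a projector of rank at most $cr=D/w$. Let $p_a(y)\in[0,1]$ be the average of its diagonal entries on $\{(y,a)\}\times[m]$, and put $\tau(e)=\frac1M\sum_ap_a(y_a)$. The average of $p_a(y)$ over $a$ and $y$ is at most $1/w$. Apply (1) to $F_a=w^{p_a-1}$. Using $w^{p_a}\le1+wp_a$ and the AM-GM inequality,
$$\mathbb E_e\,w^{M\tau(e)}\le\prod_a\bigl(1+w\,\mathbb E_yp_a(y)\bigr)+w^M2^{-jM}\le2^M+1\le4^M .$$
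Hence $\Pr[\tau(e)\ge\frac1{3c}]\le(3c\cdot8^c)^{-M}$. For $K^c\le8^{cM}$ projectors with corresponding functions $\tau_k$, the union bound gives $\mathbb E_e\max_k\tau_k(e)\le\frac2{3c}$.

For fixed $e$ and random signs, $x^\top Px$ has mean $Mm\,\tau(e)$. Its variance is
$$2\sum_{i\ne i'\in I_e}P_{ii'}^2\le2\sum_{i\in I_e}P_{ii}\le2Mm.$$
Therefore
$$\frac{\mathbb E_x\max_k\|P_kx\|^2}{Mm}\le\frac2{3c}+\sqrt{\frac{2K^c}{Mm}}\le\frac1c.\qquad\square$$

### 2.2 Hardness of the Hypergraph Problem

We prove Theorem 4 by a reduction from a promise rank problem.

**Theorem 5** (Guruswami, Ren and Tang [9, Theorem 3.1]). *There is a constant $C$ such that, for every $R\ge2$, a deterministic $n^{O(\log R)}$-time reduction maps a 3SAT formula to a linear space $L_0$ of square matrices over $\mathbb F_2$, of order at most $n^{C\log R}$, with the following property. If the formula is satisfiable, $L_0$ contains a matrix of rank one. Otherwise, every nonzero matrix in $L_0$ has rank greater than $R$.*

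**The construction.** For a prime $p$, set
$$M=p^2,\qquad R=(j+2)M,\qquad h=\lceil3C\log R/\gamma\rceil,\qquad d=6h .$$
Since $d=O(\log p)$, we can fix $p$ with $(2d+2)j\le p$. Identify $[M]$ with $\mathbb F_p^2$, and call its elements *positions*. By a *line* we mean an affine line with slope in $\{0,\dots,2d+1\}$. There are at most $M/j$ lines. Each position lies on $2d+2$ lines, and two positions share at most one line.

One more constant, a large integer $b$, is chosen last. In this subsection, $o(1)$ denotes a quantity that tends to zero as $b\to\infty$ with the preceding constants fixed. All such bounds are uniform in the formula and in the functions involved.

*Matrices.* Let $L$ consist of the block matrices with $2M+1$ block rows and $j$ block columns whose blocks lie in $L_0$. Pad them with zeros to order $N^h$, where $N=O(n^{\gamma/3})$ and $N\ge(M+2)b$. In the satisfiable case, $L\supseteq A\otimes B$ for some spaces of vectors with $\dim A=2M+1$ and $\dim B=j$. Otherwise, every nonzero member of $L$ has rank greater than $R$.

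Let $V=\mathbb F_2^N$, with standard basis $\mathcal B$. View vectors of length $N^h$ as $h$-linear forms on $V$, and matrices as $2h$-linear forms. Listing linear equations for $L$ gives a $4h$-linear form $\Phi$ such that
$$X\in L\iff\sum_{w\in\mathcal B^{2h}}\Phi(t,w)X(w)=0\quad\text{for all }t\in V^{2h}.$$

*Labels.* We make this condition local in the manner of the sum-check protocol [16]. A *label* on a subspace $U\subseteq V$ is a tuple $\alpha=(X,G_1,\dots,G_{2h})$ of multilinear maps
$$X:U^{2h}\to\mathbb F_2,\qquad G_i:U^{6h-2i}\to\mathbb F_2^{N\times N},$$
such that for all $t,y,z\in U^{2h}$,
$$\begin{aligned}
y_1^\top G_1(t,y_{>1},z_{>1})\,z_1&=\Phi(t,y)X(z),\\
y_i^\top G_i(t,y_{>i},z_{>i})\,z_i&=\operatorname{tr}G_{i-1}(t,y_{\ge i},z_{\ge i})\qquad(2\le i\le2h),\\
\operatorname{tr}G_{2h}(t)&=0 .
\end{aligned}\tag{2}$$
Labels on $U$ form a vector space $\mathcal L(U)$, and they restrict to labels on subspaces of $U$. Each component of a label, and each identity in (2), is multilinear in at most $d$ vectors. Write $X_\alpha$ for the first component of $\alpha$. The *rank* of $\alpha$ is the rank of $X_\alpha$ as a bilinear form on $U^{\otimes h}\times U^{\otimes h}$.

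When $U=V$, the first two lines of (2) determine every $G_i$ from $X$. By induction,
$$\operatorname{tr}G_i(t,y_{>i},z_{>i})=\sum_{w\in\mathcal B^i}\Phi(t,w,y_{>i})X(w,z_{>i}).$$
The last line of (2) then says $X\in L$. Thus $\alpha\mapsto X_\alpha$ is an isomorphism from $\mathcal L(V)$ to $L$.

*The hypergraph.* An element of $Y$ is a pair $(U,\lambda)$, where $U\subseteq V$ has dimension $s=(M+1)b$ and $\lambda\in\mathcal L(U)^*$. We attach a dummy bit string to each pair so that every $U$ has equally many elements, and omit it from the notation. A tuple of $E$ is sampled as follows, with all choices uniform.

1. Choose $Z\subseteq W\subseteq V$ with $\dim Z=b$ and $\dim W=s+b$.
2. Independently for each position $a$, choose $U_a$ of dimension $s$ with $Z\subseteq U_a\subseteq W$.
3. Independently for each line $\ell$, choose $u_\ell\in\mathcal L(U_\ell)^*$, where $U_\ell=\bigcap_{a\in\ell}U_a$.
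4. Independently for each $a$, choose $v_a,w_a\in U_a^{\otimes h}$ and a dummy string. Output $y_a=(U_a,\lambda_a)$, where
$$\lambda_a(\alpha)=\sum_{\ell\ni a}u_\ell(\alpha|_{U_\ell})+X_\alpha(v_a,w_a).\tag{3}$$

There are $2^{O(N)}$ choices of subspaces, and the label spaces used have dimension $O(N^2)$. All probabilities therefore have a common denominator $2^{O(N^2)}$, and $E$ can be listed in time $2^{O(n^\gamma)}$.

**The high level ideas of the proof.** Few random functionals $u_\ell$ generate all $M$ entries, and one linear condition per position removes the last term of (3) on $\xi\otimes B$, for $\xi\in A$. A dimension count then covers every tuple. For soundness, the subspaces $U_a$ look independent, so a correlation among the entries must come from a linear relation among large Fourier characters. A low-rank character in such a relation would extend to a low-rank member of $L$. High-rank characters are damped by the last term of (3), which is the rank-one noise of the shortcode graph [3].

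**The proof.** We begin with two standard facts.

**Lemma 6.** *Let $f$ be a nonzero $e$-linear map on a finite $\mathbb F_2$-space $V'$. Then $f$ is nonzero on at least a $2^{-e}$ fraction of its inputs. If $Z\subseteq V'$ is fixed and $U\supseteq Z$ is a random subspace of dimension $\dim Z+t$, then $\Pr[f|_U=0]\le(1-2^{-e})^{\lfloor t/e\rfloor}$.*

*Proof.* Fixing one argument at random leaves a nonzero map with probability at least $1/2$. This gives the first claim. For the second, draw $t$ independent uniform vectors, and then a random $U$ containing them and $Z$. By symmetry $U$ is uniform. Apply the first claim to $\lfloor t/e\rfloor$ disjoint groups of these vectors. □

**Lemma 7.** *Fix $Z\subseteq V$. Let $Z\subseteq U\subseteq W$ be a random flag with prescribed dimensions and $\dim W-\dim U=t$. For every real function $\varphi$,*
$$\operatorname{Var}\bigl(\mathbb E[\varphi(U)\mid W]\bigr)\le2^{-t}\operatorname{Var}\varphi(U).$$
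*The same holds with $U$ and $W$ exchanged.*

*Proof.* Pass to $V/Z$ and write $n_i=2^i-1$. Let $T_i$ be the averaging operator from functions on $i$-spaces to functions on $(i+1)$-spaces. Let $\theta_i$ be its squared norm on mean-zero functions, so $\theta_0=0$. Let $J_i$ be the random walk on $i$-spaces that moves to a space meeting the current one in dimension $i-1$. Then
$$T_i^*T_i=\frac{I+2n_iJ_i}{n_{i+1}}.$$
Also $T_{i-1}T_{i-1}^*$ is a convex combination of $I$ and $J_i$, so $J_i\preceq T_{i-1}T_{i-1}^*$. Hence $\theta_i\le(1+2n_i\theta_{i-1})/n_{i+1}$, and induction gives $\theta_i\le n_i/n_{i+1}\le1/2$. Compose $t$ of these operators, or their adjoints. □

**Proposition 8.** *Statement 1 of Theorem 4 holds for large $b$.*

*Proof.* For $\xi\in A$ and $\eta\in B$, let $\alpha_{\xi\eta}\in\mathcal L(V)$ be the label with first component $\xi\otimes\eta$. It depends bilinearly on $(\xi,\eta)$. For $\xi\ne0$, define
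$$S_\xi=\{(U,\lambda):\lambda(\alpha_{\xi\eta}|_U)=0\text{ for all }\eta\in B\}.$$
By Lemma 6, the map $\eta\mapsto\alpha_{\xi\eta}|_U$ is injective for a $1-o(1)$ fraction of $U$. So $S_\xi$ has density at most $2^{-j}+o(1)\le2^{1-j}$.

Fix any outcome of the sampling procedure. Impose on $\xi$ the equations $u_\ell(\alpha_{\xi\eta}|_{U_\ell})=0$, for all lines $\ell$ and all $\eta$ in a basis of $B$. Also impose $\xi(v_a)=0$ for all $a$. These are at most $2M$ homogeneous linear equations, so some nonzero $\xi\in A$ satisfies them. By (3), the whole tuple lies in $S_\xi$. □

From now on, the formula is unsatisfiable. The next proposition says that low-rank labels rarely agree on $Z$. Its proof conditions on a restriction to a small subspace, as in [5], and then applies self-correction [6].

**Proposition 9.** *Suppose that some $s$-dimensional subspaces $U$ are assigned nonzero labels $\alpha(U)\in\mathcal L(U)$ of rank at most $R$. For $\dim Z=b$, let*
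$$\mu(Z)=\max_\beta\Pr_{U\supseteq Z}\bigl[\alpha(U)\text{ is defined and }\alpha(U)|_Z=\beta\bigr].$$
*Then $\mathbb E_Z\,\mu(Z)=o(1)$.*

*Proof.* Fix $\delta>0$ and suppose $\mathbb E\mu(Z)\ge2\delta$. We derive a contradiction for large $b$.

*Step 1: fixing $Z$.* For $1\le e\le d$, choose a random $Z^+\supseteq Z$ of dimension $b+e$, and independent $U,U'\supseteq Z^+$. A *conflict* occurs if $\alpha(U)$ and $\alpha(U')$ are defined and agree on $Z$ but not on $Z^+$. Given $Z^+,U,U'$, the space $Z$ is uniform in $Z^+$. So a conflict has probability $o(1)$ by Lemma 6.

Since $\Pr[\mu(Z)\ge\delta]\ge\delta$, we can fix $Z$ such that $\mu=\mu(Z)\ge\delta$ and conflicts still have probability $o(1)$ for every $e\le d$. Let $\mathcal G$ be the set of $U\supseteq Z$ whose label restricts to a fixed maximizing $\beta$.

Let $\pi(Z^+)=\Pr[U\in\mathcal G\mid U\supseteq Z^+]$. By Lemma 7, $\mathbb E|\pi-\mu|=o(1)$ whenever $\dim Z^+=b+e$ with $e\le2d$. For random $U\supseteq Z$ and $x\in U^e$, the entries of $x$ are independent modulo $Z$ with probability $1-o(1)$. Given this event, $x$ is uniform among such tuples in $V^e$, and $U$ is uniform above $Z+\operatorname{span}x$. Conditioning on $U\in\mathcal G$ reweights $x$ by $\pi(Z+\operatorname{span}x)/\mu$. Thus:

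$(*)$ For $e\le2d$, random $U\in\mathcal G$ and random $x\in U^e$, the law of $x$ is within total variation distance $o(1)$ of uniform on $V^e$.

*Step 2: a global function.* Fix one component of the labels, with $e$ arguments, and denote that component of $\alpha(U)$ by $f_U$. For $Z^+$ of dimension $b+e$, let $\beta^+(Z^+)$ be the most frequent value of $\alpha(U)|_{Z^+}$ among the $U\in\mathcal G$ containing $Z^+$. Then
$$\pi(Z^+)\cdot\Pr\bigl[U\in\mathcal G,\ \alpha(U)|_{Z^+}\ne\beta^+(Z^+)\bigm|Z^+\bigr]\le\Pr[\text{conflict}\mid Z^+].$$
Define $g(x)$ by evaluating the chosen component of $\beta^+(Z+\operatorname{span}x)$ at $x\in V^e$, and put $g(x)=0$ where this is undefined. Since $\pi\ge\delta/2$ with probability $1-o(1)$, the last inequality gives
$$\Pr_{U\in\mathcal G,\ x\in U^e}[g(x)=f_U(x)]=1-o(1).\tag{4}$$
By (4) and $(*)$, in each slot the identity
$$g(\dots,u+u',\dots)=g(\dots,u,\dots)+g(\dots,u',\dots)$$
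holds for a $1-o(1)$ fraction of the arguments in $V^{e+1}$.

*Step 3: making it multilinear.* For $x,y\in V^e$, put $\partial(x,y)=\sum_{I\subseteq[e]}g(y+x_I)$, where $x_I$ is $x$ with the entries outside $I$ set to zero. Fix any $x$, choose $y$ at random, and resample $y_i$ as $y_i'$. Pair $I$ with $I\cup\{i\}$ and display only slot $i$. With probability $1-o(1)$,
$$g(y_i+x_i)+g(y_i'+x_i)=g(y_i+y_i')=g(y_i)+g(y_i').$$
So resampling one entry of $y$, and hence all entries, preserves $\partial(x,y)$ with probability $1-o(1)$. Consequently, for every $x$ there is a value $\hat g(x)$ with $\Pr_y[\partial(x,y)=\hat g(x)]=1-o(1)$.

Again displaying only slot $i$, we have the exact identity
$$\partial(u+u',y_i)=\partial(u,y_i)+\partial(u',y_i+u).$$
Some $y$ gives all three terms their typical values. Hence $\hat g$ is multilinear.

For random $U\in\mathcal G$ and $x,y\in U^e$, (4) gives $\partial(x,y)=f_U(x)$ with probability $1-o(1)$. By $(*)$, also $\partial(x,y)=\hat g(x)$ with probability $1-o(1)$. The first claim of Lemma 6 now shows that $\hat g|_U=f_U$ for a $1-o(1)$ fraction of $\mathcal G$.

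*Step 4: the contradiction.* Doing this for every component gives a tuple $\hat\alpha$ of multilinear maps on $V$. It restricts to $\alpha(U)$ for at least a $\delta/2$ fraction of $U\supseteq Z$. In particular $\hat\alpha\ne0$. By Lemma 6, each identity in (2) holds on all of $V$. So $X=X_{\hat\alpha}$ is a nonzero member of $L$, and has rank greater than $R$. Therefore
$$\det\bigl(X(x^{(i)},y^{(i')})\bigr)_{i,i'\le R+1},\qquad x^{(i)},y^{(i')}\in V^h,$$
is a nonzero multilinear form in $2h(R+1)$ vectors. It vanishes on a $\delta/2$ fraction of $U\supseteq Z$, because each $\alpha(U)$ has rank at most $R$. This contradicts Lemma 6. □

Now fix $F_1,\dots,F_M$, and average them over the dummy strings. For each $U$, expand
$$F_a(U,\lambda)=\sum_{\alpha\in\mathcal L(U)}\hat F_a(U,\alpha)(-1)^{\lambda(\alpha)}.$$
Let $\kappa=2^{-jM}/(4M)$, and let $\Gamma_a(U)$ be the span of all $\alpha$ with $|\hat F_a(U,\alpha)|\ge\kappa$. By Parseval's identity, $|\Gamma_a(U)|\le T:=2^{1/\kappa^2}$. Call the outcome of sampling steps 1 and 2 *good* if:

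- (i) the annihilators of $U_1,\dots,U_M$ in $W^*$ form a direct sum; and
- (ii) for every $a$, no nonzero $\alpha\in\Gamma_a(U_a)$ of rank at most $R$ satisfies $\alpha|_Z\in\sum_{a'\ne a}\Gamma_{a'}(U_{a'})|_Z$.

**Proposition 10.** *The outcome is good with probability $1-o(1)$.*

*Proof.* The annihilators are $M$ independent random $b$-dimensional subspaces of $(W/Z)^*$, which has dimension $(M+1)b$. So (i) fails with probability at most $2^{-b}$.

For (ii), fix $a$ and $i\le T$. Let $\alpha(U)$ be the $i$-th nonzero member of $\Gamma_a(U)$ of rank at most $R$, if there is one. Put $q_\beta=\Pr[\alpha(U_a)|_Z=\beta\mid Z,W]$. Apply Lemma 7 to the indicator of each such event and sum over $\beta$. This gives
$$\mathbb E\sum_\beta q_\beta^2\le\mathbb E\mu(Z)+2^{-b},$$
which is $o(1)$ by Proposition 9. Hence $\mathbb E\max_\beta q_\beta=o(1)$. The sum in (ii) has at most $T^M$ elements, and it is independent of $U_a$ given $Z,W$. By the union bound, (ii) fails with probability at most $MT^{M+1}\cdot o(1)=o(1)$. □

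**Proposition 11.** *Let $f_a(U)=\hat F_a(U,0)$. Conditioned on any good outcome,*
$$\mathbb E\prod_aF_a(U_a,\lambda_a)\le\prod_af_a(U_a)+M\kappa+M2^{-R}.$$

*Proof.* We drop the fixed subspaces from the notation for $F_a$ and $\Gamma_a$.

*Step 1: any $d+1$ lines through $a$ contribute a uniform functional to (3).* These lines meet only at $a$. By (i), the annihilators in $U_a^*$ of their spaces $U_\ell$ form a direct sum. Extend bases of these annihilators to a basis of $U_a^*$. Each vector of the dual basis lies in all but at most one of these $U_\ell$, so any $d$ basis vectors lie in a common $U_\ell$. A label that vanishes on all these $U_\ell$ is therefore zero. Thus the restriction map $\mathcal L(U_a)\to\prod_\ell\mathcal L(U_\ell)$ is injective. Its dual is surjective, which proves the claim.

*Step 2: removing small coefficients.* For a subspace $\Gamma\subseteq\mathcal L(U_a)$, let $F_a^\Gamma$ be the part of the Fourier expansion supported on $\Gamma$. It is the average of $F_a$ over cosets of $\Gamma^\perp$, so it takes values in $[0,1]$. We replace $F_a$ by $F_a^{\Gamma_a}$, one position at a time. All Fourier coefficients of $H=F_a-F_a^{\Gamma_a}$ have absolute value below $\kappa$.

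Split the lines through $a$ into two groups of $d+1$, and fix all randomness except their functionals. By Step 1, $\lambda_a=\lambda_0+\sigma+\sigma'$, where $\lambda_0$ is fixed and $\sigma,\sigma'$ are independent and uniform. Every other position depends on at most one of the two groups. So, for some functions $J,J'$ with values in $[0,1]$, the error of the replacement is
$$\bigl|\mathbb E\,H(\lambda_0+\sigma+\sigma')J(\sigma)J'(\sigma')\bigr|\le\kappa\sum_\alpha|\hat J(\alpha)||\hat J'(\alpha)|\le\kappa .$$
This is the argument of Håstad and Wigderson for graph tests [12]. The total error is at most $M\kappa$.

*Step 3: keeping only high-rank characters.* Expand $\prod_aF_a^{\Gamma_a}(\lambda_a)$ and average over the $u_\ell$. Only tuples $(\alpha_a)\in\prod_a\Gamma_a$ satisfying
$$\sum_{a\in\ell}\alpha_a|_{U_\ell}=0\quad\text{for every line }\ell$$
survive. These tuples form a vector space. Let $\Delta_a$ be its projection to coordinate $a$. Replacing every $\Gamma_a$ by $\Delta_a$ leaves the expectation unchanged. Since $Z\subseteq U_\ell$, condition (ii) shows that every nonzero member of $\Delta_a$ has rank greater than $R$.

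*Step 4: averaging the noise.* We have $\mathbb E_{v,w}(-1)^{X_\alpha(v,w)}=2^{-\operatorname{rank}\alpha}$. Averaging over the independent pairs $(v_a,w_a)$ therefore turns each $F_a^{\Delta_a}$ into a $[0,1]$-valued function within $2^{-R}$ of the constant $f_a(U_a)$ in $L^2$. Its argument is uniform by Step 1. Replacing these functions by the constants, one at a time, costs at most $M2^{-R}$. □

We can now finish the proof of Theorem 4. Given $Z,W$, the spaces $U_a$ are independent. By Lemma 7, $\mathbb E[f_a(U_a)\mid Z,W]$ is within $o(1)$ in $L^2$ of $\mathbb E[f_a(U_a)\mid Z]$, which in turn is within $o(1)$ of $\mathbb E_yF_a(y)$. Together with Propositions 10 and 11, this gives
$$\mathbb E\prod_aF_a(y_a)\le\prod_a\mathbb E_yF_a(y)+M\kappa+M2^{-R}+o(1).$$
Each of $M\kappa$ and $M2^{-R}$ is at most $2^{-jM}/4$. A sufficiently large constant $b$ gives both (1) and Proposition 8. □

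## 3 The Approximation Threshold for Fixed $K$ and $r$

For fixed $K$ and $r$, the cost has a polynomial-time approximation scheme [8]. Hard instances for the explained variance must therefore have an optimum that is a vanishing fraction of the total variance. Let $Q_1,\dots,Q_K$ be independent $\chi^2_r$ variables, and define
$$\rho_{K,r}=\frac{\mathbb E\max_kQ_k}{Kr}.$$

**Theorem 12.** *Fix $K\ge2$, $r\ge1$ and $\varepsilon>0$. The maximum explained variance can be approximated in polynomial time with ratio $\rho_{K,r}-\varepsilon$. Under ETH, it cannot be approximated in polynomial time with ratio $\rho_{K,r}+\varepsilon$.*

For example, $\rho_{2,1}=\frac12+\frac1\pi$ and $\rho_{K,1}\sim2\ln K/K$. Also $\rho_{K,r}\to1/K$ as $r\to\infty$. So when $r$ is part of the input, the ratio $1/K$ of a single PCA subspace is optimal.

### 3.1 The Algorithm

We may assume $D\ge Kr$. Otherwise, add zero coordinates and project the output subspaces back, which does not increase any distance to the data.

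Let $\Pi$ project onto the top $Kr$ eigenvectors of $\mathbb E_x\,xx^\top$. Any solution lies in a subspace of dimension $Kr$, so the optimum is at most $\mathbb E_x\|\Pi x\|^2$. Split a random orthonormal basis of the range of $\Pi$ into $K$ groups of size $r$. For each $x$, the vector $(\|P_kx\|^2)_k$ is distributed as $\|\Pi x\|^2\,(Q_k/\sum_iQ_i)_k$. These ratios are independent of $\sum_iQ_i$, so the expected value is $\rho_{K,r}\,\mathbb E_x\|\Pi x\|^2$. Trying all rotations in a fixed fine net of $O(Kr)$ makes the algorithm deterministic, with a loss of at most $\varepsilon$.

### 3.2 The Matching Inapproximability Result

We start from the hardness of optimizing over product states. Barak et al. [2] used the same starting point for the $2\to4$ norm.

**Theorem 13** (Harrow and Montanaro [11], building on [1]). *For every $\delta>0$, a 3SAT formula with $n$ clauses can be reduced in time $2^{\sqrt n\,\mathrm{polylog}\,n}$ to a Hermitian matrix $0\preceq H\preceq I$ on $\mathbb C^{N_0}\otimes\mathbb C^{N_0}$ with the following property. The maximum of $\langle\psi,H\psi\rangle$ over unit product vectors $\psi$ is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

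Take the span of the eigenvectors of $H$ above a threshold in $[1/2,3/4]$, and view its members as complex matrices. Its projector is at most $2H$. So it contains a rank-one matrix in the satisfiable case, and otherwise its unit vectors have squared operator norm at most $2\delta$. Apply the real-linear isometry
$$X\mapsto\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{pmatrix}.$$
We obtain a subspace $\mathcal W\subseteq\mathbb R^{N\times N}$, with $N=2N_0$, such that:

- in the satisfiable case, some unit $X\in\mathcal W$ has $XX^\top$ with nonzero eigenvalues $\frac12,\frac12$;
- otherwise, $\|XX^\top\|_F^2\le\delta\|X\|_F^4$ for all $X\in\mathcal W$.

Call a random vector *$q$-Gaussian* if its moments of order at most $q$ equal those of a standard Gaussian vector $G$.

**Lemma 14.** *For fixed $q$, there is an explicit multiset of size $\mathrm{poly}(m)$ in $\mathbb R^m$ whose uniform distribution is $q$-Gaussian. Moreover, let $\zeta$ be $q$-Gaussian, and let $\nu$ be a seminorm that depends on at most $Kr$ linear forms. Then $\mathbb E\nu(\zeta)^2=(1\pm o(1))\,\mathbb E\nu(G)^2$ as $q\to\infty$, uniformly in $m$, $\zeta$ and $\nu$.*

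*Proof.* By [19], for every sufficiently large $n_1$ there are $n_1$ real numbers whose first $q$ empirical moments are Gaussian. They solve polynomial equations with rational coefficients, so they may be taken algebraic. Take $n_1$ to be a power of two, and choose the coordinates $q$-wise independently from these numbers.

For the second claim, project orthogonally to reduce to dimension at most $Kr$. By the method of moments, any sequence of $q$-Gaussian laws with $q\to\infty$ converges weakly to $G$. Their second moments agree, so they converge in the quadratic Wasserstein distance. Finally, the Lipschitz constant of $\nu$ is at most $(\mathbb E\nu(G)^2)^{1/2}$, because $\nu$ dominates a linear form with that Lipschitz constant. □

**The construction.** We choose the constants $t$ (large), $\delta$ (small) and $q$ (large) in this order. For $g\in\mathbb R^N$, define $A_g:\mathcal W\to\mathbb R^N$ by $A_gX=X^\top g$. Let
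$$A=A_{g_1}\otimes\dots\otimes A_{g_t},$$
where the $g_i$ are independent $6$-Gaussian vectors. Then $\mathbb EA^\top A=I$ on $\mathcal W^{\otimes t}$. A data point is
$$x=\bigl(A_k^\top\zeta_{k,i}\bigr)_{k\in[K],\,i\in[r]}\in(\mathcal W^{\otimes t})^{Kr},$$
where $A_1,\dots,A_K$ are independent copies of $A$, and $\zeta=(\zeta_{k,i})$ is an independent $q$-Gaussian vector.

By Lemma 14, the data set has size $\mathrm{poly}(N)$. The eigenvalue threshold can be placed at inverse-polynomial distance from the spectrum of $H$. So the data can be computed and rounded to rationals in polynomial time, with negligible effect on the objective.

**The proof.** Given the $A_k$, the quantity $\max_k\|P_kx\|$ is a seminorm of $\zeta$ that depends on $Kr$ linear forms. By Lemma 14, we may analyze the instance with $\zeta$ exactly Gaussian.

*Completeness.* Let $X$ be the promised matrix. The variable $S=\|A_gX\|^2$ has the same first three moments as $\chi^2_2/2$, namely $1,2,6$. By the Cauchy-Schwarz inequality,
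$$1=\bigl(\mathbb E(S-1)^2\bigr)^2\le\mathbb E(\sqrt S-1)^2\cdot2\,\mathbb E\bigl[(S-1)^2(S+1)\bigr]=16\,(1-\mathbb E\sqrt S).$$
So $\mathbb E\sqrt S\le15/16$. Hence $S_k=\|A_kX^{\otimes t}\|^2$ satisfies $\mathbb ES_k=1$ and $\mathbb E\sqrt{S_k}\le(15/16)^t$.

Let the $k$-th subspace be spanned by the copies of $X^{\otimes t}$ in the blocks $(k,1),\dots,(k,r)$. The variables $z_k=\|P_kx\|^2$ are independent and distributed as $S_kQ_k$. Since $\max_kz_k\ge\sum_kz_k-\sum_{k<k'}\sqrt{z_kz_{k'}}$,
$$\operatorname{val}\ge Kr-K^2r\,(15/16)^{2t}.\tag{5}$$

*Soundness.* Every $X\in\mathcal W$ satisfies
$$\mathbb E\|A_gX\|^4=\|X\|_F^4+2\|XX^\top\|_F^2\le(1+2\delta)\|X\|_F^4.$$
For $\Psi=\sum_iX_i\otimes e_i$ with orthonormal $e_i$, we have $\|(A_g\otimes I)\Psi\|^2=\sum_i\|A_gX_i\|^2$. By the triangle inequality in $L^2$, the same fourth-moment bound holds for $A_g\otimes I$. Applying it $t$ times gives
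$$\operatorname{Var}\|A\Psi\|^2\le\delta'\|\Psi\|^4\quad\text{for all }\Psi\in\mathcal W^{\otimes t},\qquad\text{where }\delta'=(1+2\delta)^t-1.\tag{6}$$

Consider any $K$ subspaces of dimension $r$. Concatenate their orthonormal bases as $u_1,\dots,u_{Kr}$, with Gram matrix $\Sigma_0$. Given the $A_k$, the vector $(\langle u_i,x\rangle)_i$ is centered Gaussian with some covariance $\Sigma$.

For any $u=(u_{k,i})$, the conditional variance of $\langle u,x\rangle$ is $\sum_{k,i}\|A_ku_{k,i}\|^2$. By (6), this is within $\sqrt{\delta'}\|u\|^2$ of $\|u\|^2$ in $L^2$. By polarization, every entry of $\Sigma-\Sigma_0$ has $L^2$ norm at most $\sqrt{\delta'}$.

Couple the two Gaussian laws as $\Sigma^{1/2}G'$ and $\Sigma_0^{1/2}G'$, with $G'$ standard in $\mathbb R^{Kr}$. The Powers–Størmer inequality bounds $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_F^2$ by the trace norm of $\Sigma-\Sigma_0$. The largest of the $K$ block norms is a $1$-Lipschitz function. Therefore
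$$\sqrt{\operatorname{val}}\le\Bigl(\mathbb E\max_k\|P_kG\|^2\Bigr)^{1/2}+O_{K,r}\bigl((\delta')^{1/4}\bigr),\tag{7}$$
where $G$ is standard Gaussian in the data space.

Royen's Gaussian correlation inequality [18] states that a centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Hence, for every $\tau$,
$$\Pr\Bigl[\max_k\|P_kG\|^2\le\tau\Bigr]\ge\prod_k\Pr\bigl[\|P_kG\|^2\le\tau\bigr]=\Pr\Bigl[\max_kQ_k\le\tau\Bigr].$$
It follows that $\mathbb E\max_k\|P_kG\|^2\le Kr\rho_{K,r}$.

Given $\varepsilon'>0$, (5) and (7) let us choose $t,\delta,q$ so that the optimum is at least $Kr(1-\varepsilon')$ for satisfiable formulas, and at most $Kr(\rho_{K,r}+\varepsilon')$ otherwise. For small $\varepsilon'$, a polynomial-time algorithm with ratio $\rho_{K,r}+\varepsilon$ would separate the two cases. It would decide 3SAT in time $2^{\sqrt n\,\mathrm{polylog}\,n}$, contradicting ETH. This proves Theorem 12. □
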